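# Attaining the Calibration Envelope with No Regret against Convergent Opponents in Games with Variable Stage Duration

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the stages of a repeated game have action-dependent durations, a player who maximizes reward per unit time cannot always match the best fixed action in hindsight. Mannor and Shimkin (2008) showed that calibrated play secures a lower benchmark, the calibration envelope, and has no regret if the opponent is essentially stationary. For every finite game we construct one strategy that improves on both guarantees. It attains the calibration envelope against every opponent at the optimal rate $n^{-1/2}$. It has no regret whenever the opponent's empirical distribution converges, however slowly. It also has no regret whenever that distribution eventually stays away from the points where best responses tie. A two-action example shows that, in general, no further limit sets can be added to these two cases. In the same example every calibrated strategy has positive regret against some convergent opponent.

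JEL Classification: C73; C44.

Keywords: regret minimization, variable duration games, calibration envelope, fictitious play, approachability.

## 1 Introduction

A player who knows nothing about his opponent may ask two things of a strategy. It should secure a good payoff whatever the opponent does, and it should take full advantage of any regularity that appears in the opponent's play. In a repeated matrix game the no-regret strategies of Hannan (1957) and Blackwell (1956) meet both demands: in the long run they earn the best-response payoff against the opponent's empirical distribution.

The two demands separate when the duration of a stage depends on the actions and performance is measured per unit time. Mannor and Shimkin (2008) proved that no-regret strategies then need not exist. Their main positive result is that best responses to calibrated forecasts attain a relaxed goal, the *calibration envelope*. These strategies also have no regret if the opponent's mixed actions converge in the Cesàro sense. The authors observed that convergence of the empirical distribution is not enough for this conclusion. Fictitious play is suited to such opponents but came with no worst-case guarantee, and they asked for strategies of that kind with provable guarantees.

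Later work has addressed the computational cost of calibration and other forms of regularity. Bernstein and Shimkin (2015) gave a calibration-free algorithm and applied it to the present model. It brings the average payoff vector within $O(n^{-1/2})$ of a convex target set. Bernstein, Mannor and Shimkin (2014) introduced opportunistic approachability, which exploits restrictions on the opponent's stage actions or on his averages over blocks of stages. Block-based algorithms with polynomial rates appear in Mannor, Perchet and Stoltz (2014) and Marinov et al. (2026). However, an empirical distribution can converge while the opponent plays constant runs far longer than any prescribed sublinear block length. Such an opponent looks regular neither stage by stage nor block by block.

Our purpose is to show that these opponents can be handled at no cost in the worst case. We obtain the guarantee of calibrated play, at the optimal rate, together with the guarantee expected of fictitious play. No genericity assumption is made. We know of no earlier strategy that combines the two.

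Section 2 describes the model. Section 3 states the main theorem and examines its sharpness. Section 4 reduces the problem to a deterministic game in which the player sees each move before answering it. Section 5 solves that game near a given empirical distribution, and Section 6 assembles the local solutions. Section 7 concludes.

## 2 Model Formulation

Players P1 and P2 have finite action sets $I$ and $J$, and mixed actions $X=\Delta(I)$ and $Y=\Delta(J)$. At stage $k$ they simultaneously choose $i_k$ and $j_k$, having observed all earlier actions. P1 receives $r(i_k,j_k)$, and the stage lasts $\tau(i_k,j_k)>0$ time units. P1 knows $r$ and $\tau$. His reward rate and P2's empirical distribution are

$$\rho_n=\frac{\sum_{k\le n}r(i_k,j_k)}{\sum_{k\le n}\tau(i_k,j_k)},\qquad \hat y_n=\frac1n\sum_{k\le n}e_{j_k},$$

where $e_j$ is the $j$-th unit vector.

Extend $r$ and $\tau$ bilinearly, and let $|\cdot|$ be the $\ell_1$ norm. For nonzero $y\in\mathbb R_+^J$ put

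$$\rho^*(y)=\max_{i\in I}\frac{r(i,y)}{\tau(i,y)},$$

and let $I^*(y)$ be the set of maximizers, the *best responses*. Set $\rho^*(0)=0$ and $I^*(0)=I$. Let $Y_i^*=\{y\in Y:i\in I^*(y)\}$. A point of $Y$ with more than one best response is a *tie*.

The *regret* is $\rho^*(\hat y_n)-\rho_n$. P1 has *no regret* along a play if the limit superior of the regret is at most zero.

A *best-response decomposition* of $y$ is a finite family $(i_k,y_k)$ with $y_k\in\mathbb R_+^J$, $\sum_k y_k=y$ and $i_k\in I^*(y_k)$. The calibration envelope is

$$\rho^{\rm cal}(y)=\inf\frac{\sum_k r(i_k,y_k)}{\sum_k\tau(i_k,y_k)},$$

where the infimum is over these decompositions.

Mannor and Shimkin (2008, Theorem 6.2 and Proposition 6.7) proved two facts about calibrated play. First, $\liminf_n(\rho_n-\rho^{\rm cal}(\hat y_n))\ge0$ almost surely. Second, there is no regret if the average distance of P2's mixed actions from some fixed point tends to zero.

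As is usual in fractional programming (Dinkelbach, 1967), we attach a *price* $\mu$ to time and write

$$g_\mu=r-\mu\tau .$$

Then $\rho_n\ge\mu$ if and only if $\sum_{k\le n}g_\mu(i_k,j_k)\ge0$. At the price $\mu=\rho^*(y)$, the maximum of $g_\mu(\cdot,y)$ is zero and is attained exactly on $I^*(y)$.

## 3 No-Regret Play and the Calibration Envelope

We first state the result, and then use a single example to show its scope.

### 3.1 The Main Theorem

Let $L$ be the random set of limit points of $(\hat y_n)$. It is compact and connected, since $|\hat y_{n+1}-\hat y_n|\to0$. Hence, if $L$ contains no tie, one action is the unique best response throughout $L$. Let

$$C=\frac{\tau_{\max}}{\tau_{\min}}\Big(\max_{i,j}\frac{r(i,j)}{\tau(i,j)}-\min_{i,j}\frac{r(i,j)}{\tau(i,j)}\Big),$$

where $\tau_{\min}$ and $\tau_{\max}$ are the extreme durations.

**Theorem 3.1** *In every game, P1 has a strategy with the following properties against every strategy of P2.*

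*(i) For each $n\ge1$ and $\alpha\in(0,1)$, with probability at least $1-\alpha$,*

$$\rho_n\ \ge\ \rho^{\rm cal}(\hat y_n)-\frac{C}{\sqrt n}\Big(4|J|+4+\sqrt{\tfrac12\ln(2/\alpha)}\Big).$$

*(ii) For each $\epsilon>0$ there is $\delta>0$, depending only on $\epsilon$ and the game, such that*

$$\limsup_n\big(\rho^*(\hat y_n)-\rho_n\big)\le\epsilon\quad\text{a.s. on }\{\operatorname{diam}L<\delta\}.$$

*In particular, P1 has no regret a.s. on the event that $\hat y_n$ converges.*

*(iii) P1 has no regret a.s. on the event that $L$ contains no tie.*

Three remarks are in order.

1. Part (i), with $\alpha=n^{-2}$ and the Borel–Cantelli lemma, gives the attainability theorem of Mannor and Shimkin. Part (ii) contains their guarantee against stationary opponents.
2. The order $n^{-1/2}$ cannot be improved in general. With unit durations we have $\rho^{\rm cal}=\rho^*$, and in matching pennies against a fair coin every strategy has expected regret of this order.
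3. By (ii) and (iii), regret can persist only if $\hat y_n$ both fails to converge and keeps approaching a tie.

### 3.2 An Example

**Example 3.1** Let the entries $(r(i,j),\tau(i,j))$ be

$$\begin{pmatrix}(0,4)&(12,4)\\(-4,1)&(17,7)\end{pmatrix},$$

and identify $y$ with the frequency of column 2. The rows have reward rates $3y$ and $(21y-4)/(1+6y)$, so $\rho^*$ is strictly increasing. The ties are $1/3$ and $2/3$, where $\rho^*$ equals 1 and 2. Row 2 is best between them, and row 1 is best outside. At $y=1/2$ the two rates are $3/2$ and $13/8$. Also,

$$g_\mu(2,y)-g_\mu(1,y)=(2-\mu)(3y-1)+(\mu-1)(2-3y).\tag{3.1}$$

In this game, Theorem 3.1 gives no regret for all limit sets other than the nondegenerate intervals that contain a tie. None of those can be added.

**Proposition 3.2 (The exceptions are unavoidable)** *In Example 3.1, let $L_0\subset[0,1]$ be a nondegenerate closed interval containing a tie. Suppose P1's strategy a.s. has no regret against every stationary opponent. Then P2 has a strategy under which, a.s., $L=L_0$ and the regret has a positive limit superior.*

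**Proof:** Take a tie $y_0\in L_0$ and a point $y_1\in L_0$ with $0<|y_1-y_0|<1/3$. Let $i$ be the best response to $y_1$, and $i'$ the other row. Put $\lambda=\rho^*(y_0)$ and $\mu=\rho^*((y_0+y_1)/2)$.

By (3.1), $i$ maximizes $g_\mu(\cdot,y_1)$. At both ties, the row that is best on the left has the longer duration. Since $g_\mu(i,y_0)+g_\mu(i,y_1)=0$, it follows that

$$g_\mu(i',y_0)+g_\mu(i,y_1)=(\lambda-\mu)\big(\tau(i',y_0)-\tau(i,y_0)\big)<0.\tag{3.2}$$

P2 uses a deterministic sequence of mixed actions, arranged in rounds. In round $k$ he first plays each endpoint of $L_0$ until the average of his mixed actions is within $1/k$ of it. He then plays a fully mixed $y^k$, within $1/k$ of $y_0$, to which $i'$ is the unique best response.

If he did so forever, the law of play would be absolutely continuous with respect to its law under the stationary strategy $y^k$. P1 would therefore have no regret, and the martingale law of large numbers would force the frequency of $i'$ to tend to one. So P2 can stop at a time $N_k$ at which that frequency exceeds $1-1/k$ with probability at least $1-2^{-k}$, and the average mixed action is within $2/k$ of $y_0$. He ends the round with $N_k$ stages of $y_1$.

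Almost surely $L=L_0$ and $\hat y_{2N_k}\to(y_0+y_1)/2$. By Borel–Cantelli and the law of large numbers, $\limsup_k N_k^{-1}\sum_{t\le2N_k}g_\mu(i_t,j_t)$ is at most the negative number in (3.2). □

Next we show that calibration cannot deliver Theorem 3.1, whichever forecasting scheme is used.

**Proposition 3.3 (Calibrated play falls short)** *In Example 3.1, for every calibrated strategy there is a fixed action sequence of P2 with $\hat y_n\to1/2$, against which the regret a.s. has limit superior at least $1/8$.*

**Proof:** A calibrated strategy plays $i_t\in I^*(q_t)$, where the forecasts satisfy $\sum_{t\le n}(1\{j_t=2\}-q_t)=o(n)$ a.s. against every opponent.

Fix $k$ and a nonempty prefix containing both columns equally often. Continue with pairs of runs: a pair begun at time $n$ consists of $\lceil n/k\rceil$ copies of column 1, followed by as many of column 2. The forecast errors have constant sign within a run, so their absolute values sum to $o(n)$ over that run. They therefore tend to zero on average.

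Row 2 is played only when $q_t\in[1/3,2/3]$, so its frequency vanishes. Along the ends of the pairs, $\hat y_n=1/2$ and $\rho_n\to3/2$ a.s.

Cut the sequence at the end of a pair where $\rho_n\le3/2+1/k$ with probability at least $1-2^{-k}$. Use the result as the prefix for $k+1$. The limiting sequence has $\hat y_n\to1/2$, and Borel–Cantelli completes the proof. □

Finally, part (i) rules out a finite-horizon version of part (ii) that depends only on how evenly P2 has played. It holds with $\eta_n=O(n^{-1/2})$ in the notation of the next statement.

**Proposition 3.4** *In Example 3.1, suppose that $\mathbb E(\rho^{\rm cal}(\hat y_n)-\rho_n)^+\le\eta_n$ against every fixed sequence, where $\eta_n\to0$. Fix $k$, and let P2 play $2k$ alternating runs of length $m$, starting with column 1. With $n=2km$ we have $\max_{t\le n}t|\hat y_t-1/2|\le n/(4k)$. Yet the regret at time $n$ tends to $1/8$ in probability as $m\to\infty$.*

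**Proof:** The difference (3.1) is nonnegative on $Y_2^*$ for $\mu=1,2$. Comparing any best-response decomposition with row 1 gives $\rho^{\rm cal}(1/3)\ge1$ and $\rho^{\rm cal}(2/3)\ge2$.

Let $A_t$ and $B_t$ be the expected numbers of stages up to $t$ at which row 2 meets columns 1 and 2, respectively. Since $\rho^{\rm cal}(0)=0$, we have $A_m=o(m)$ and $B_m=0$.

Suppose $\hat y_t\in[1/3,2/3]$. P2 could continue with column 1 and reach the frequency $1/3$ exactly by time $2t$. By (3.1), the expected total of $g_1$ would then be at most $2B_t-A_t$. Hence $A_t\le2B_t+o(t)$. Column 2 and the price 2 similarly give $B_t\le2A_t+o(t)$.

Both inequalities apply at the end of every run after the first, and during each run one of $A_t,B_t$ is constant. By induction, $A_n+B_n=o(m)$. Thus $\rho_n\to3/2$ in probability. □

## 4 Prices and the Look-Ahead Game

We now prove Theorem 3.1. The case $C=0$ is trivial. Otherwise, subtract a multiple of $\tau$ from $r$ and rescale, so that

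$$0\le r(i,j)\le\tau(i,j)\le1,\qquad C=1/\tau_{\min}.$$

From here on all prices lie in $[0,1]$, so $|g_\mu(x,y)|\le|y|$.

### 4.1 The Envelope in Terms of Prices

Let $W(y,\mu)$ be the infimum of $\sum_k g_\mu(i_k,y_k)$ over the best-response decompositions of $y\in\mathbb R^J_+$.

**Lemma 4.1 (Properties of $W$)**

*(i) $W(\cdot,\mu)$ is positively homogeneous and subadditive, and $|W(y,\mu)|\le|y|$. Also, $W(y,\mu)\le g_\mu(i,y)$ on the convex cone generated by $Y_i^*$.*

*(ii) $W(y,\rho^{\rm cal}(y))\ge0$ for $y\ne0$.*

*(iii) $W$ is continuous, and concave in $\mu$.*

*(iv) Suppose $g_\pi(i,y)\ge g_\pi(i^*,y)$ for some $i^*\in I^*(y)$ and some $\pi\ne\rho^*(y)$. Then $g_\mu(i,y)\ge W(y,\mu)$ whenever $\pi$ lies in the closed interval between $\rho^*(y)$ and $\mu$.*

**Proof:** Parts (i) and (ii) follow from the definitions.

As an infimum of affine functions with slopes bounded by $|y|$, $W(y,\cdot)$ is concave and $|y|$-Lipschitz. Grouping terms by action shows that $W(y,\mu)$ is the minimum of $\sum_i g_\mu(i,y^i)$ subject to $\sum_i y^i=y$, with $y^i$ in the convex cone generated by $Y_i^*$. These cones are closed, so compactness gives lower semicontinuity in $y$.

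For upper semicontinuity, fix $\epsilon\in(0,1)$. Every $y'\in\mathbb R_+^J$ near $y$ satisfies $y'\ge(1-\epsilon)y$. By (i),

$$W(y',\mu)\le(1-\epsilon)W(y,\mu)+|y'-(1-\epsilon)y|.$$

This proves (iii).

For (iv), the affine function $\mu\mapsto g_\mu(i,y)-g_\mu(i^*,y)$ is nonpositive at $\rho^*(y)$ and nonnegative at $\pi$. It is therefore nonnegative beyond $\pi$. □

An *account* is a triple $Z=(R,T,S)\in\mathbb R^2\times\mathbb R_+^J$ recording reward, time and P2's actions. Put

$$z(x,y)=(r(x,y),\tau(x,y),y),\qquad g_\mu(Z)=R-\mu T,\qquad s(Z,\mu)=g_\mu(Z)-W(S,\mu).$$

We call $s(Z,\mu)$ the *slack* at price $\mu$. It is convex in $\mu$, and it is positively homogeneous and superadditive in $Z$. Adding $z(x,y)$ to an account lowers the slack by at most $2|y|$. Adding a best response never lowers it.

### 4.2 Reduction to Look-Ahead Play

In the *look-ahead game*, P1 sees an input $y_t\in\mathbb R_+^J$ with $|y_t|\le1$, and then chooses $x_t\in X$. Write

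$$S_t=\sum_{k\le t}y_k,\qquad \bar y_t=\frac{S_t}{t},\qquad Z_t=\sum_{k\le t}z(x_k,y_k),\qquad \lambda_t=\rho^*(S_t).$$

Regret is measured by

$$u_t=\frac1t\big(-g_{\lambda_t}(Z_t)\big)^+\in[0,1].$$

An input sequence is *regular* if $t-|S_t|\le2|J|\sqrt t$ for all $t$. Sections 5 and 6 establish the following.

**Proposition 4.2** *There are a look-ahead strategy and a positive function $\delta(\epsilon)$ such that, for every regular input sequence:*

*(i) $s(Z_t,\mu)\ge-1$ for all $t$ and $\mu$.*

*(ii) $\limsup_t u_t\le\epsilon$ if the limit set of $(\bar y_t)$ has diameter less than $\delta(\epsilon)$.*

*(iii) $u_t\to0$ if one action is the unique best response throughout that limit set.*

**Proof of Theorem 3.1:** We use the tracking device of Bernstein and Shimkin (2015). To it we add a truncation, which lets us avoid any modulus of continuity for $\rho^{\rm cal}$.

Let $\Delta_0=0$ and $N_t=t\hat y_t$. At stage $t$, P1 finds a saddle point $(p_t,q_t)\in X\times Y$ such that

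$$\langle\Delta_{t-1},z(p_t,y)\rangle\le\langle\Delta_{t-1},z(x,q_t)\rangle\quad\text{for all }x\in X,\ y\in Y.$$

He draws $i_t$ from $p_t$. After observing $j_t$, he gives the strategy of Proposition 4.2 the input

$$y_t=\min\{q_t,\ N_t-S_{t-1}\}\quad\text{(coordinatewise)}.$$

He receives its answer $x_t$ and sets $\Delta_t=\Delta_{t-1}+z(p_t,e_{j_t})-z(x_t,q_t)$.

The saddle point inequality gives $\|\Delta_t\|_2^2\le\|\Delta_{t-1}\|_2^2+4$, so $\|\Delta_t\|_2\le2\sqrt t$. Let $Q_t=\sum_{k\le t}q_k$. By induction, $S_t\le N_t$ and

$$Q_t(j)-S_t(j)=\max_{0\le k\le t}\big(Q_k(j)-N_k(j)\big)\le2\sqrt t.$$

Thus $|N_t-S_t|=|Q_t-S_t|=t-|S_t|\le2|J|\sqrt t$. The inputs are regular, and $(\bar y_t)$ has limit set $L$.

Let

$$\xi_n=\max_{\mu\in[0,1]}\sum_{k\le n}\big(g_\mu(p_k,j_k)-g_\mu(i_k,j_k)\big).$$

The maximum occurs at $\mu=0$ or $\mu=1$. At either price, given the past and $j_k$, the $k$-th term has mean zero and ranges over an interval of length at most one. The Hoeffding–Azuma inequality gives $\mathbb P(\xi_n>c\sqrt n)\le2e^{-2c^2}$ for $c>0$. In particular, $\xi_n^+=o(n)$ a.s.

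The bounds on $\Delta_n$ and $Q_n-S_n$ give, simultaneously for all prices,

$$\sum_{k\le n}g_\mu(i_k,j_k)\ge g_\mu(Z_n)-(2|J|+3)\sqrt n-\xi_n.\tag{4.1}$$

Take $\mu=\rho^{\rm cal}(\hat y_n)$. Since $N_n-S_n\ge0$, Lemma 4.1 and Proposition 4.2(i) yield

$$0\le W(N_n,\mu)\le W(S_n,\mu)+2|J|\sqrt n\le g_\mu(Z_n)+1+2|J|\sqrt n.$$

Substitute this in (4.1) and divide by the total duration, which is at least $n\tau_{\min}$. This proves (i).

Now take $\mu=\lambda_n$ in (4.1). We get $\lambda_n-\rho_n\le u_n/\tau_{\min}+o(1)$ a.s. Since $\lambda_n-\rho^*(\hat y_n)\to0$, parts (ii) and (iii) follow. □

## 5 Play near a Fixed Distribution

Fix $y^\circ\in Y$, and let $\lambda=\rho^*(y^\circ)$ and $I^\circ=I^*(y^\circ)$. Let $x^\circ$ be uniform on $I^\circ$, and put

$$G(\mu)=g_\mu(x^\circ,y^\circ)-W(y^\circ,\mu).$$

This function is nonnegative, convex and continuous.

When the inputs average to $y^\circ$, playing $x^\circ$ removes the regret and earns slack at rate $G(\mu)$. It may lose slack temporarily, however, and at a zero of $G$ there is no gain to cover the loss. We first construct a routine that protects those prices exactly. We then show how to start it from an arbitrary account.

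### 5.1 A Local Routine

We need a covering result of Hoffman (1969). A short proof is included in the Appendix.

**Lemma 5.1** *If finitely many closed convex sets $C_i$ cover a polytope, then so do some (possibly empty) polytopes $P_i\subset C_i$.*

**Lemma 5.2 (Local routine)** *Suppose $G(\lambda)>0$. There are a closed interval $B\ni\lambda$ on which $G>0$, a constant $K\ge1$, and a look-ahead strategy with the following property. For all inputs and all $N$, writing $D=1+\max_{t\le N}|S_t-ty^\circ|$:*

*(i) $s(Z_N,\mu)\ge0$ for $\mu\notin B$.*

*(ii) $g_\mu(Z_N)\ge Ng_\mu(x^\circ,y^\circ)-KD$ for $\mu\in B$.*

**Proof:** If $G$ has no zero, take $B=[0,1]$ and play $x^\circ$ throughout.

Otherwise the zeros form an interval on one side of $\lambda$. We treat the case where it lies to the right. The other case is obtained by reversing the order of prices throughout the argument.

Let $\nu_0>\lambda$ be the smallest zero. Each $i\in I^\circ$ has $g_{\nu_0}(i,y^\circ)\ge W(y^\circ,\nu_0)$. Equality holds on average, and hence for each $i$. Also $g_\lambda(i,y^\circ)=0$. Therefore

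$$g_\mu(i,y^\circ)=g_\mu(x^\circ,y^\circ)\quad\text{for all }i\in I^\circ\text{ and all }\mu.\tag{5.1}$$

Fix $a\in I^\circ$ and prices $\lambda<\pi<\pi'<\nu_0$.

*Step 1: a polyhedral bound on $W$.* By Lemma 5.1, choose polytopes $P_i\subset\operatorname{co}(Y_i^*)$ that cover $Y$. Choose a polytope $U$ that is a neighborhood of $y^\circ$ in $Y$, on which $I^*(y)\subset I^\circ$ and $\rho^*(y)<\pi$. For $i\in I^\circ$, let $U_i$ be the polytope of points $y\in U$ at which $i$ maximizes $g_\pi(\cdot,y)$ over $I^\circ$. Each $U_i$ contains $y^\circ$.

Let $\mathcal C$ be the convex cone generated by the vectors $z(i,y)$ with $y\in P_i$ or $y\in U_i$. It is polyhedral. For $y\in\mathbb R_+^J$ define

$$V(y,\mu)=\min\{R-\mu T:(R,T,y)\in\mathcal C\}.$$

Parts (i) and (iv) of Lemma 4.1 give

$$V(y,\mu)\ge W(y,\mu)\quad\text{for }\mu\ge\pi.\tag{5.2}$$

By linear programming duality, $V(\cdot,\mu)$ is the maximum of finitely many linear forms. In particular, it is subadditive and Lipschitz.

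The sections of $\mathcal C$ at fixed $y$ are compact polygons, possibly degenerate, whose edge directions belong to one finite set. A kink of $V(y,\cdot)$ at $\mu$ requires an edge with direction $(\mu,1)$. Hence there is a finite *grid* in $[\pi',1]$, containing both endpoints, such that every $V(y,\cdot)$ is affine between consecutive grid prices.

Let $G_V(\mu)=g_\mu(a,y^\circ)-V(y^\circ,\mu)$. Then $0\le G_V\le G$ on $[\pi',1]$. The smallest zero $\nu$ of $G_V$ in that interval is a grid price, and $\nu\le\nu_0$. Let $b$ be the grid price preceding $\nu$, or let $b=\nu$ if $\nu=\pi'$. In both cases $\pi<b<\nu_0$. Put $B=[0,b]$.

*Step 2: the rule.* Say that action $i$ *passes* at price $\mu$ in stage $t$ if

$$g_\mu(Z_{t-1})+g_\mu(i,y_t)\ge V(S_t,\mu),$$

and that it *fails* otherwise. It is *admissible* if it passes at all grid prices $\mu\ge b$.

Let $i_t^+$ maximize $g_\pi(\cdot,y_t)$ over $I^\circ$. P1 plays $a$ if it is admissible. If not, he plays $i_t^+$ if that is admissible. If neither is, he plays an action $i$ for which $y_t$ is a nonnegative multiple of a point of $P_i$.

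The last choice is always admissible, by induction and subadditivity. Thus $g_\mu(Z_t)\ge V(S_t,\mu)$ at the grid prices in $[b,1]$, and hence throughout $[b,1]$. With (5.2), this proves (i).

*Step 3: the estimate.* Constants below depend only on the objects fixed in Step 1, and times are at most $N$. Let

$$E_t(\mu)=g_\mu(Z_t)-g_\mu(a,S_t).$$

This is affine in $\mu$ and satisfies $|E_t|\le2t$. It changes only when $a$ is not played. By (5.1), it suffices to show that $E_N\ge-O(D)$ on $[0,\nu]$.

At each grid price,

$$g_\mu(Z_t)-V(S_t,\mu)=E_t(\mu)+tG_V(\mu)+O(D).$$

Consequently $E_t(\nu)\ge-O(D)$ at all times. If some action fails at a grid price $\mu$ in stage $t$, the left side is at most 2, so

$$E_t(\mu)\le-tG_V(\mu)+O(D).\tag{5.3}$$

We claim that $i_t^+$ passes at $\nu$ whenever $t>K_1D$, for a suitable constant $K_1$. Among the linear forms defining $V(\cdot,\nu)$, let $p$ be maximal at $S_t$. There are finitely many forms, and $|\bar y_t-y^\circ|<1/K_1$. So for large $K_1$, the form $p$ is also maximal at $y^\circ$. By (5.1) and $G_V(\nu)=0$,

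$$p\cdot y^\circ=g_\nu(i_t^+,y^\circ).$$

For small $c>0$, (5.1) also shows that $y^\circ+cy_t$ is a multiple of a point of $U_{i_t^+}$. Hence $p\cdot(y^\circ+cy_t)\le g_\nu(i_t^+,y^\circ+cy_t)$, and so $p\cdot y_t\le g_\nu(i_t^+,y_t)$. Adding the inequality $p\cdot S_{t-1}\le g_\nu(Z_{t-1})$ proves the claim.

Let $t_1$ be the last time in $\{0,\dots,N\}$ at which either $t\le K_1D$ or some action fails at a grid price above $\nu$. Then $E_{t_1}\ge-O(D)$ on $[0,\nu]$. This is immediate in the first case. In the second it follows by affine extrapolation from (5.3) and $E_{t_1}(\nu)\ge-O(D)$.

Each stage $t>t_1$ at which $a$ is not played is of one of two kinds.

* **First kind:** $b<\nu$ and $a$ fails at $b$. The action played passes at $b$, so $E_t(b)$ increases.
* **Second kind:** all other such stages. Here $a$ fails at $\nu$ while $i_t^+$ passes, so $g_\nu(i_t^+,y_t)>g_\nu(a,y_t)$. The weak inequality holds at $\pi$, and hence at $b$. Thus $i_t^+$ is admissible and is played. Neither $E_t(\pi)$ nor $E_t(b)$ decreases.

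It follows that $E_t(b)\ge-O(D)$ for all $t\ge t_1$. If $b<\nu$ then $G_V(b)>0$, so (5.3) confines stages of the first kind to times $t=O(D)$. Let $t_2$ be the last of them, or $t_1$ if there is none. Then $E_{t_2}\ge-O(D)$ on $[0,\nu]$.

If $a$ is played at every stage after $t_2$, we are done. Otherwise let $t_3>t_2$ be the last stage of the second kind, so that $E_N=E_{t_3}$. We have

$$E_{t_3}(\pi)\ge E_{t_2}(\pi)\ge-O(D),\qquad |E_{t_3}(\nu)|=O(D),$$

where the upper bound at $\nu$ comes from (5.3). Since $\pi<\nu$ and $E_N$ is affine, $E_N\ge-O(D)$ on $[0,\nu]$. □

### 5.2 Starting from an Arbitrary Account

The routine needs an initial reserve of slack on $B$, and Proposition 3.4 indicates that building one can take a long time. The key observation is that P1 is delayed only while his slack is small on a wide interval of prices. Two nearly tight prices almost determine the pair $(R,T)$, so the regret can hardly change during the delay.

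**Proposition 5.3 (Descent)** *For each $\epsilon\in(0,1]$ there are $\delta>0$ and $n^*$ with the following property. Let $n\ge n^*$ and $\beta\in(0,1]$, and suppose that play so far satisfies $s(Z_n,\cdot)\ge-\beta_0$ with $\beta_0\in[0,1]$. Then P1 can continue so that, for regular inputs,*

$$s(Z_t,\cdot)\ge-\beta_0-\beta\qquad\text{and}\qquad u_t\le u_n+\epsilon$$

*as long as $\max_{n\le k\le t}|\bar y_k-\bar y_n|\le\delta$. If this condition holds forever, then $u_t\le\epsilon$ for all large $t$.*

Note that $\delta$ and $n^*$ do not depend on $\beta$.

**Proof:** It suffices to find, for each $y^\circ\in Y$, numbers $d>0$ and $n^\circ$ for which the statement holds with $n\ge n^\circ$ and the condition $\max_{n\le k\le t}|\bar y_k-y^\circ|\le d$. Indeed, finitely many of the balls of radius $d/3$ cover $Y$. Take $\delta$ to be the smallest of their radii. Take $n^*$ above their values of $n^\circ$, and so large that regularity puts $\bar y_n$ within $\delta$ of $Y$.

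Fix $y^\circ$, and consider only times at which the condition still holds. If $G(\lambda)=0$, then $W(y^\circ,\lambda)=0$, and P1 simply plays best responses. The slack does not decrease, so

$$u_t\le|\lambda_t-\lambda|+|W(\bar y_t,\lambda)|+1/t\le\epsilon$$

for suitable $d$ and $n^\circ$.

Suppose $G(\lambda)>0$, and take $B$ and $K$ from Lemma 5.2. Choose $\gamma\in(0,1]$ with $G\ge\gamma$ on $B$, and set

$$h=\frac1{\lceil8/\gamma\rceil},\qquad \eta=\min\Big\{\frac\gamma4,\frac{\epsilon h^2}{40}\Big\},\qquad \zeta=\frac{\eta\gamma}{100}.$$

For $n\le m\le k\le t$ we have $|S_k-S_m-(k-m)y^\circ|\le2dt$. The function $W$ is homogeneous, and uniformly continuous on $\{|y|\le1\}\times[0,1]$. We can therefore choose $d$ and $n^\circ\ge2/\zeta$ so that, for all such $m,t$ and all prices,

$$|\lambda_t-\lambda|\le\zeta,\qquad |W(S_t,\mu)-tW(y^\circ,\mu)|\le\zeta t,$$

$$|W(S_t-S_m,\mu)-(t-m)W(y^\circ,\mu)|+K(1+2dt)\le\zeta t.$$

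Let $A$ be the account of the local routine when it is started afresh and run on stages $m+1,\dots,t$. Its slack is nonnegative outside $B$, and

$$s(A,\mu)\ge(t-m)\gamma-\zeta t\quad(\mu\in B),\qquad g_\lambda(A)\ge-\zeta t.\tag{5.4}$$

The same two inequalities hold for $A=z(x^\circ,S_t-S_m)$.

Put $v_t=-g_\lambda(Z_t)/t$. Then $|u_t-v_t^+|\le\zeta$ and $|v_{t+1}-v_t|\le2/t\le\eta$. By convexity, the set

$$M_t=\{\mu\in[0,1]:s(Z_t,\mu)\le\eta t\}$$

is a closed interval, possibly empty. Call P1 *stuck* at time $t$ if $M_t$ meets $B$ and has length at least $2h$. The strategy has three phases.

*Phase 1* lasts until the first time $m\ge n$ at which P1 is not stuck. On the block $(2^kn,2^{k+1}n]$, $k\ge0$, he simulates the routine afresh. He gives its action the weight $\theta_k=\min\{1,2^k\beta/n\}$, and gives the remaining weight to a best response.

Outside $B$, every full or partial block contributes nonnegative slack. On $B$, (5.4) shows that a partial block contributes at least $-\theta_k\zeta2^{k+1}n$, and a full block at least $\theta_k2^kn(\gamma-2\zeta)$. The possible loss in the first block is at most $\beta$. The possible loss in any later block is covered by the preceding block, because $\theta_{k+1}\le2\theta_k$ and $8\zeta\le\gamma-2\zeta$. So the required slack bound holds.

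If the phase reaches the end $t$ of a block with $\theta_k=1$, the slack on $B$ is at least $-1+t(\gamma-2\zeta)/2>\eta t$. Thus the phase ends in finite time.

To bound the regret, suppose P1 is stuck at $t$. Then $M_t$ contains two consecutive multiples of $h$. At each of them $-2\le s(Z_t,\mu)\le\eta t$, so

$$|g_\mu(Z_t)/t-W(y^\circ,\mu)|\le2\eta.$$

Affine extrapolation to $\lambda$ places $v_t$ within $4\eta/h$ of a number that depends only on this pair of prices and on $y^\circ$. Hence $v_t$ lies in a fixed union of $1/h$ intervals, each of length $8\eta/h$.

Since $v_t$ moves by at most $\eta$ per stage, the whole interval spanned by its values in Phase 1 lies within $\eta$ of that union. Comparing lengths gives

$$|v_t-v_n|\le10\eta/h^2\le\epsilon/4\qquad(n\le t\le m).\tag{5.5}$$

*Phase 2* produces a time $m'$ with

$$s(Z_{m'},\mu)\ge\zeta m'\qquad(\mu\in B).\tag{5.6}$$

If $M=M_m$ misses $B$, take $m'=m$. Otherwise $M$ has length less than $2h\le\gamma/4$. Let $l=\lfloor\eta m/4\rfloor$ and $m'=m+l$. Our choice of constants gives $l\ge\eta m'/5$. For these $l$ stages, P1 plays an action $i_t$ that maximizes $g_{\pi_t}(\cdot,y_t)$, where $\pi_t$ is the point of $M$ nearest to $\rho^*(y_t)$.

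Outside $M$, the slack stays above $\eta m-2l\ge\eta m/2\ge\zeta m'$. On $M$ it does not decrease, since either $i_t$ is a best response or Lemma 4.1(iv) applies. Moreover, $g_\mu(i_t,y_t)\ge g_\mu(x^\circ,y_t)-\gamma/4$ for $\mu\in M$. By (5.4) for $x^\circ$, the slack on $M\cap B$ at time $m'$ is at least

$$-2+\tfrac34\gamma l-\zeta m'\ge\zeta m'.$$

This proves (5.6). During the phase, $v_t$ changes by at most $2l/m\le\eta/2$.

*Phase 3* starts the routine afresh after time $m'$ and follows it forever. Outside $B$, the slack stays at least at its value at $m'$. On $B$, (5.4) and (5.6) bound it below by $(t-m')(\gamma-\zeta)\ge0$.

Also, $tv_t\le m'v_{m'}+\zeta t$. Hence $v_t^+\le v_{m'}^++\zeta$ and $\limsup_t u_t\le2\zeta<\epsilon$. Together with (5.5), this gives $u_t\le u_n+\epsilon/4+\eta/2+3\zeta\le u_n+\epsilon$ in all three phases. □

## 6 The Overall Strategy

We now prove Proposition 4.2. The strategy alternates between *episodes*, which reduce the regret when the averages move little, and *trials*, which gradually hand play over to the current best action.

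### 6.1 Episodes and Trials

For $\ell\ge0$ let $\epsilon_\ell=2^{-\ell}$, and let $\delta_\ell$ and $n_\ell$ be the corresponding constants of Proposition 5.3. We may take $\delta_\ell$ decreasing, $n_\ell$ strictly increasing, and $n_\ell>\max\{4|J|^2,4/\delta_\ell\}$.

The *level* at time $n\ge n_0$ is the largest $\ell$ with $n_\ell\le n$ and $u_n\le8\epsilon_\ell$. It exists because $u_n\le1$.

An **episode** begun at time $n$ and level $\ell$ follows Proposition 5.3 with $\epsilon=\epsilon_\ell$ and $\beta=2^{-n}$. It ends at the first $t>n$ at which one of the following occurs:

* *failure:* $|\bar y_t-\bar y_n|>\delta_\ell/2$;
* *success:* there is no failure, $u_t\le\epsilon_\ell$ and $t\ge n_{\ell+3}$.

One stage moves $\bar y_t$ by at most $\delta_\ell/2$, so Proposition 5.3 applies through the last stage. Thus every episode ends, and $u_t\le9\epsilon_\ell$ while it lasts. The final level is at least $\ell+3$ after a success, and at least $\ell-1$ after a failure.

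A **trial** begun at time $n$ fixes $a\in I^*(S_n)$ and $\kappa=1/n$. It uses the weights

$$\theta_n=0,\qquad\theta_{n+1}=\frac{\kappa2^{-n}}{2n},\qquad\theta_{t+1}=\min\{1,(1+\kappa/t)\theta_t\}\quad(t>n).$$

P1 simulates consecutive episodes starting from $Z_n$. These have their own actions $x'_t$, accounts $Z'_t$, regrets $u'_t$ and levels. He actually plays $(1-\theta_t)x'_t+\theta_t a$.

Stage $t$ belongs to the trial only if

$$a\in I^*(y)\quad\text{for all }y\in\mathbb R_+^J\text{ with }|y-\bar y_t|\le2\kappa.\tag{6.1}$$

P1 can check this before acting. If (6.1) first fails at stage $t$, the trial is declared over at time $t-1$, which may equal $n$.

The overall strategy plays best responses up to time $n_0$. After that it alternates one episode with one trial.

### 6.2 Proof of Proposition 4.2

During a trial, summation by parts with $w_k=\theta_{k+1}-\theta_k\ge0$ expresses the account as a convex combination:

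$$Z_t=(1-\theta_t)Z'_t+\sum_{k=n}^{t-1}w_k\big[Z'_k+z(a,S_t-S_k)\big].\tag{6.2}$$

*Part (i).* Let $H=\sum_{k=n}^{t-1}w_k(S_t-S_k)$. Since $kw_k\le\kappa\theta_t$ for $k>n$,

$$|H-\theta_tS_t|\le n\theta_{n+1}+\kappa t\theta_t.$$

If $n\theta_{n+1}\le\kappa t\theta_t$, then (6.1) gives $a\in I^*(H)$, so $z(a,H)$ has nonnegative slack. Otherwise $|H|\le t\theta_t<2^{-n}/2$, and its slack is at least $-2^{-n}$. By (6.2), the trial lowers any common bound on the slack of the simulated accounts by at most $2^{-n}$.

The slack is nonnegative up to time $n_0$. Each $n\ge n_0$ is the starting time of at most one trial. It is also the starting time of at most one episode, real or simulated, that affects play. Each of these lowers the bound by at most $2^{-n}$. By induction, all real and simulated accounts have slack at least

$$-2\sum_{n\ge2}2^{-n}=-1.$$

This also verifies the hypothesis of Proposition 5.3 each time it is used.

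*Part (iii).* Suppose a trial lasts forever. Then $\theta_t=1$ eventually, because $\prod_t(1+\kappa/t)$ diverges. So $Z_t-z(a,S_t)$ is eventually constant. Since $a\in I^*(S_t)$ by (6.1), we get $u_t\to0$.

Now let $a$ be the unique best response throughout the limit set. By compactness and continuity there is $\kappa_0>0$ such that, for all large $t$, $a$ is the unique best response to every $y\in\mathbb R_+^J$ within $\kappa_0$ of $\bar y_t$. A trial begun late enough therefore never ends. Since every episode ends, some trial lasts forever.

*Part (ii).* Choose $m\ge1$ with $18\epsilon_m\le\epsilon$. Choose $\delta(\epsilon)\le\delta_m/2$ so that $\rho^*$ varies by at most $\epsilon_m/2$ on subsets of $Y$ of diameter less than $\delta(\epsilon)$. By the preceding argument we may assume that all trials end.

From some time on, any two times $k,t$ satisfy

$$|\bar y_t-\bar y_k|\le\delta_m/2,\qquad|\lambda_t-\lambda_k|\le\epsilon_m.$$

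Consider episodes and trials begun after that time. Episodes of level at most $m$ cannot fail. So an episode begun at level $\ell$ ends at a level of at least $\min\{\ell+3,m\}$.

Take a trial begun at level $\ell$, and put $\ell'=\min\{\ell,m\}$. All its simulated episodes have level at least $\ell'$, so $u'_k\le9\epsilon_{\ell'}$. Since $g_{\lambda_t}(a,S_t)=g_{\lambda_k}(a,S_k)=0$, for $n\le k\le t$ we have

$$-g_{\lambda_t}\big(Z'_k+z(a,S_t-S_k)\big)\le ku'_k+k|\lambda_t-\lambda_k|.$$

By (6.2), $u_t\le10\epsilon_{\ell'}$ throughout the trial. The trial therefore ends at a level of at least $\ell'-1$.

An episode followed by a trial thus takes level $\ell$ to a level of at least $\min\{\ell+2,m-1\}$. Eventually every real episode begins at level at least $m-1$, and every trial at level at least $m$. From then on, $u_t\le18\epsilon_m\le\epsilon$. □

This completes the proof of Theorem 3.1.

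## 7 Concluding Remarks

The worst-case guarantee of calibrated play is compatible with exact no-regret play against every convergent opponent, and it can be secured at the rate $n^{-1/2}$. Regret remains possible only when the empirical distribution oscillates and keeps approaching a tie. Example 3.1 shows that this exception cannot be narrowed in general.

The proof uses the ratio structure at two points where a general approachability argument would have no counterpart. Prices are linearly ordered, which drives Lemma 5.2 and Phase 2 of Proposition 5.3. Payoffs are two-dimensional, which gives the estimate (5.5).

Some questions remain. The function $\delta(\epsilon)$ is obtained by compactness, and we make no claim of computational efficiency. It would be of interest to know whether $\delta(\epsilon)$ can be taken proportional to $\epsilon$, and whether a simple rule has the same guarantees. Proposition 3.2 concerns conditions on the limit set alone, so it also leaves open the case of empirical distributions that cross ties ever more slowly.

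## A Appendix

### A.1 Proof of Lemma 5.1

We use induction on the dimension of the polytope $P$. Dimension zero is trivial.

Given $y\in P$, intersect $P$ with a cube centered at $y$, so small that the resulting polytope $P'$ meets only those $C_i$ that contain $y$. By induction, each facet of $P'$ is covered by polytopes contained in these sets. Take the convex hull of each such polytope with $y$. It remains inside the corresponding $C_i$. These hulls cover $P'$, because every point of $P'$ lies on a segment from $y$ to a facet.

Finitely many of the neighborhoods $P'$ cover $P$. For each $i$, let $P_i$ be the convex hull of all the polytopes they assign to $C_i$. Then $P_i\subset C_i$, and the $P_i$ cover $P$. □
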